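# Exact Portfolio Optimization under Almost Second-degree Stochastic Dominance with One Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing method for optimizing a portfolio under almost second-degree stochastic dominance (ASSD) refines a grid of return levels and is guaranteed to reach the optimum only in the limit. We show that no grid is needed. When asset returns have $T$ scenarios and the benchmark has $K$, the ASSD constraint is equivalent to linear constraints together with a single convex quadratic constraint, of total size polynomial in $T$ and $K$. For equally likely asset scenarios the size is $O(T\log T+K)$. If the benchmark also takes $T$ distinct, equally likely values, this order is optimal among all formulations with constraints of degree at most two. For rational data and a linear objective, an exactly optimal portfolio can be computed in polynomial time. The formulation and the algorithm extend to generalized ASSD.

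*Key words:* portfolio optimization; almost stochastic dominance; extended formulations; quadratically constrained programming; sorting networks

## 1. Introduction

Stochastic dominance (SD) allows an investor to improve on a benchmark without committing to one utility function. A portfolio that dominates by second-degree SD (SSD) is acceptable to every investor with increasing concave utility. With finitely many scenarios, the portfolio of this kind with the largest mean is found by one linear program (Kuosmanen 2004, Dentcheva and Ruszczyński 2006, Luedtke 2008).

SSD gives a veto to very extreme preferences. Leshno and Levy (2002) therefore proposed almost SD. Its second-degree version (ASSD), as corrected by Tzeng et al. (2013), keeps only those utility functions whose curvature varies by at most a factor $\tau$. Tsetlin et al. (2015) also bound the variation of marginal utility, and Tan (2015) and Light (2026) study weighted variants.

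ASSD is harder to optimize than SSD because it compares areas whose endpoints move with the portfolio. Lizyayev and Ruszczyński (2012) obtain linear programs by changing the definition. Junová and Kopa (2025) and Dentcheva and Yi (2025) instead measure violations of SSD by transportation distances. Müller and Wiesel (2026) and Light (2026) use optimal transport to test almost dominance between two given distributions.

To our knowledge, the best available method for optimizing under ASSD itself is that of Luo et al. (2025). For each grid of return levels they give a sufficient condition and a necessary condition (their Theorems 1 and 5), and the gap closes as the grid is refined. Each grid requires a sequence of quadratically constrained programs (QCPs), and the optimality test maximizes a difference of convex functions. No bound on the number of iterations is given.

We replace this pair of conditions by one finite condition that is both necessary and sufficient. Our contributions, for $T$ asset scenarios and $K$ benchmark scenarios, are as follows.

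- **Exact formulation.** ASSD is equivalent to a linear system and one convex quadratic inequality, of polynomial size for all probabilities (Theorem 1). For equally likely asset scenarios the size is $O(T\log T+K)$. By comparison, the SSD programs cited above have on the order of $TK$ variables.
- **Optimal size.** When the asset scenarios are equally likely and the benchmark takes $T$ distinct, equally likely values, every formulation with constraints of degree at most two has size $\Omega(T\log T)$ (Theorem 2).
- **Exact solution.** For rational data and a linear objective, an optimal portfolio is computable exactly in polynomial time (Theorem 3). In the portfolio example of Luo et al. (2025), we obtain the optimum in closed form and show that their sufficient condition rejects it on every rational grid.
- **Other utility classes.** The same linear system handles generalized ASSD, which Luo et al. (2025) leave for future work. It also handles return-dependent curvature bounds, with a convex inequality that need not be quadratic (Theorem 4).

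We build on several known ideas. Distributions form a lattice under SSD (Müller and Scarsini 2006), as do sorted probability vectors under majorization (Cicalese and Vaccaro 2002). Closest to our use of this fact, Bołbotowski and Bouchitté (2024) express the second-order Zolotarev distance between two distributions with equal means through the least variance of a common mean-preserving spread. The linear description of sorting networks is due to Goemans (2015). Handling weights one binary digit at a time is familiar from threshold circuits and Boolean encodings (Beimel and Weinreb 2006, Eén and Sörensson 2006). The new step is to represent the lattice infimum of portfolio and benchmark by linear constraints, on polynomially many atoms whose probabilities do not depend on the portfolio.

Section 2 fixes notation, and Section 3 develops the exact condition. Section 4 treats optimization, and Section 5 solves an example. Sections 6 and 7 contain a discussion and conclusions. Proofs are in Appendix A.

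## 2. Preliminaries

There are $n$ assets and $T\ge2$ scenarios with probabilities $p_t>0$. The asset returns form a matrix $M\in[a,b]^{T\times n}$. A portfolio $\lambda\in\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$ has return vector $x=M\lambda$. We write $X$ for the random variable that equals $x_t$ in scenario $t$.

The benchmark $Y$ takes values $y_1\le\dots\le y_K$ in $[a,b]$ with probabilities $q_j>0$. Put $Q_0=0$ and $Q_j=q_1+\dots+q_j$. Let $F,G$ be the distribution functions of $X,Y$, and let $\mu_X,\mu_Y$ be their means. The first-order lower partial moments (LPMs) are

$$F^{(2)}(s)=\sum_t p_t(s-x_t)^+,\qquad G^{(2)}(s)=\sum_j q_j(s-y_j)^+ .$$

They are convex and piecewise linear, with right derivatives $F$ and $G$.

All integrals are over $[a,b]$. The *size* of a system is its total number of variables, constraints and nonzero coefficients. We describe dominance in terms of $x$. Adding $x=M\lambda$ and $\lambda\in\Lambda$ increases the size by $O(nT)$.

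## 3. Exact representation of ASSD

### 3.1. Almost second-degree stochastic dominance

**Definition 1 (ASSD).** For $\tau>1$, $X$ dominates $Y$ by $\tau$-ASSD if $\mu_X\ge\mu_Y$ and

$$\tau\int\big(F^{(2)}-G^{(2)}\big)^+\le\int\big(G^{(2)}-F^{(2)}\big)^+ .$$

This is the definition used by Luo et al. (2025), with the denominator cleared. The integral inequality can be rearranged as

$$(\tau-1)\int\max\{F^{(2)},G^{(2)}\}+\int F^{(2)}\le\tau\int G^{(2)}.\tag{1}$$

The kinks of the maximum in (1) move with the portfolio, so a grid of return levels misses them. Its slopes, however, are always values of $F$ or $G$. We therefore fix probabilities and let the return levels be variables.

### 3.2. Quantile systems

Consider a finite set $I$ of *cells*, partitioned into *blocks* $I_1,\dots,I_K$. Cell $i$ has a constant weight $r_i>0$, and $\sum_{i\in I_j}r_i=q_j$. For $v\in\mathbb R^I$, let

$$L_v(s)=\sum_{i\in I}r_i(s-v_i)^+ .$$

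**Definition 2 (Quantile system).** A quantile system consists of such cells and a linear system in $x$, $\xi\in\mathbb R^I$ and auxiliary variables, all restricted to $[a,b]$, with three properties.

- (Q1) In every solution, $\xi_i\le\xi_{i'}$ whenever $i$ lies in an earlier block than $i'$.
- (Q2) In every solution, $L_\xi\ge F^{(2)}$ on $\mathbb R$.
- (Q3) For every $x\in[a,b]^T$, some solution has $L_\xi=F^{(2)}$ on $\mathbb R$.

A solution as in (Q3) cuts the distribution of $X$ at the probability levels $Q_j$. The cells within a block need not be sorted.

We construct quantile systems from sorting networks. A network sorts $m$ numbers by a fixed sequence of comparators, each of which replaces two numbers by their minimum and maximum. Networks with $O(m\log m)$ comparators can be constructed in polynomial time (Ajtai et al. 1983). Following Goemans (2015), we model a comparator with inputs $u,v$ and outputs $u',v'$ by

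$$u'+v'=u+v,\qquad u'\le u,\qquad u'\le v.\tag{2}$$

A comparator is suitable only for items of equal weight. With unequal probabilities, the cumulative probability of a scenario can take exponentially many values as $x$ varies. Algorithm 1 handles this by processing the binary digits of the weights from the top. It assigns an item to a block as soon as the remaining digits cannot push it across a block boundary.

**Algorithm 1. Construction of cells for integer weights**

The input consists of nonnegative integer weights $P_1,\dots,P_T$ and capacities $C_1,\dots,C_K$, both with sum $N\ge1$. For $h=\lfloor\log_2N\rfloor,\dots,1,0$, perform the following stage.

1. List two copies of each output left unassigned in the preceding stage. Add $x_t$ for each $t$ such that the binary expansion of $P_t$ contains $2^h$. Give each of these $n_h$ items weight $2^h$. The *reserve* consists of the values $x_t$ with weights $P_t\bmod 2^h$. Let $\rho_h$ be its total weight.
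2. Pass the list through a sorting network modeled by (2).
3. Let $D_0=0$ and $D_j=C_1+\dots+C_j$. Make output $l$ a cell of block $j$, with weight $2^h$, if
$$D_{j-1}\le(l-1)2^h\quad\text{and}\quad l2^h+\rho_h\le D_j .$$
4. Reduce each $C_j$ by the weight just assigned to block $j$.

The assignments depend only on the weights and capacities, and not on the value of $x$.

**Proposition 1.** *A quantile system exists with size*

*(a) $O(T\log T+K)$, if $p_t=1/T$ for all $t$;*

*(b) $O(TK\log(TK)\log N)$, if all $p_t$ and $q_j$ are multiples of $1/N$ for an integer $N$;*

*(c) $O((T+K)^4\log^2(T+K))$, for arbitrary real probabilities.*

*For rational probabilities, the systems in (a) and (b) can be constructed in polynomial time.*

### 3.3. A necessary and sufficient condition

Fix a quantile system. For $c\ge0$, let $\mathcal S(c)$ consist of that system and the following linear constraints on new variables $z,e\in\mathbb R^I$:

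$$\sum_{j\le k}\sum_{i\in I_j}r_i(z_i-y_j)\le0,\qquad k=1,\dots,K,\tag{3a}$$

$$\sum_{j<k}\sum_{i\in I_j}r_i(z_i-\xi_i)+\sum_{i\in I_k}r_ie_i\le c,\qquad k=1,\dots,K,\tag{3b}$$

$$e_i\ge z_i-\xi_i,\qquad 0\le e_i\le b-a,\qquad a\le z_i\le b,\qquad i\in I.\tag{3c}$$

ASSD needs only $c=0$. Positive values are used in Section 4.2.

**Proposition 2.** *Fix $x\in[a,b]^T$ and $c\ge0$, and let $H=\max\{F^{(2)}-c,\,G^{(2)}\}$. Every solution of $\mathcal S(c)$ has $L_z\ge H$, and some solution has $L_z=H$.*

Thus the maximum in (1) is the smallest LPM that the linear system permits. Since the weights $r_i$ are constants, the integral of $L_z$ is a convex quadratic function of $z$. This gives our main result.

**Theorem 1.** *Let $\tau>1$ and $x\in[a,b]^T$. Then $X$ dominates $Y$ by $\tau$-ASSD if and only if $\sum_tp_tx_t\ge\mu_Y$ and $\mathcal S(0)$ has a solution satisfying*

$$(\tau-1)\sum_{i\in I}r_i(b-z_i)^2+\sum_{t=1}^Tp_t(b-x_t)^2\le\tau\sum_{j=1}^Kq_j(b-y_j)^2.\tag{4}$$

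*With the quantile systems of Proposition 1, this formulation obeys the size bounds (a), (b) and (c) stated there.*

With historical data one usually has $K=T$ and $p_t=q_t=1/T$. Each block is then one cell, and $\xi$ is the output of one sorting network. After $e$ is eliminated, (3a) and (3b) become

$$\sum_{t\le k}z_t\le\sum_{t\le k}y_t,\qquad\sum_{t\le k}z_t\le\sum_{t\le k}\xi_t,\qquad k=1,\dots,T.\tag{5}$$

### 3.4. Optimality of the size

For historical data with distinct benchmark returns, the size $O(T\log T)$ cannot be improved.

**Theorem 2.** *Let $\tau>1$, $K=T$, $p_t=q_t=1/T$ and $y_1<\dots<y_T$. Consider a finite system of equations and weak inequalities of degree at most two, with $k$ real variables and $k'$ inequalities. If its solution set projects onto the set of $x\in[a,b]^T$ that dominate $Y$ by $\tau$-ASSD, then*

$$k+k'\ge\log_3(T!).$$

*The same bound holds for the set of dominating portfolios in a suitable instance with $T$ assets.*

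Theorem 2 does not assume convexity. It covers second-order cone formulations, since one cone constraint amounts to two such inequalities. It also covers binary variables, which are described by $v^2=v$.

## 4. Optimization model and algorithm

### 4.1. ASSD-enhanced portfolio optimization

By Theorem 1, maximizing $f(\lambda)$ subject to $\tau$-ASSD is exactly the problem

$$\max\Big\{f(\lambda):\ \lambda\in\Lambda,\ \ x=M\lambda,\ \ \sum_tp_tx_t\ge\mu_Y,\ \ \mathcal S(0),\ \ (4)\Big\}.\tag{6}$$

For concave $f$ this is a convex program. Like the master problem of Luo et al. (2025), it has one convex quadratic constraint, but it needs to be solved only once. The parameter $\tau$ appears only in (4).

Having just one quadratic constraint also permits an exact solution by parametric quadratic programming, in the manner of Markowitz (1956) and Wolfe (1959).

**Theorem 3.** *Suppose that $f$ is linear and all data, including $\tau$, are rational. In time polynomial in the binary length of the data, one can either determine that no portfolio dominates $Y$ by $\tau$-ASSD or compute an optimal portfolio*

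$$\lambda^*=(1-\alpha)\lambda^0+\alpha\lambda^1 .$$

*Here $\lambda^0,\lambda^1\in\Lambda$ are rational, and $\alpha\in[0,1]$ is a specified root of a nonzero rational polynomial of degree at most two.*

No strict feasibility assumption is needed. The procedure is Algorithm 2 in Appendix B. Section 5 shows that a square root cannot be avoided.

### 4.2. Generalized and weighted ASSD

Let $\kappa\in(1,\infty]$, and let $0\le\underline w\le\overline w$ be bounded measurable functions on $[a,b]$. Let $U$ consist of the functions $u$ with a nonnegative Lipschitz derivative such that

$$u'(a)\le\kappa u'(b),\qquad\beta\underline w\le-u''\le\beta\overline w\ \text{ a.e. for some }\beta\ge0 .$$

The first condition is omitted when $\kappa=\infty$. Define the convex functions

$$\phi(v)=\int(\overline w(s)-\underline w(s))(s-v)^+ds,\qquad\psi(v)=\int\underline w(s)(s-v)^+ds .$$

**Theorem 4.** *Let $x\in[a,b]^T$ and $c=(\mu_X-\mu_Y)/(\kappa-1)$, with $c=0$ if $\kappa=\infty$. Then $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in U$ if and only if $\mu_X\ge\mu_Y$ and $\mathcal S(c)$ has a solution satisfying*

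$$\sum_ir_i\phi(z_i)+\sum_tp_t\psi(x_t)\le\sum_jq_j\big(\phi(y_j)+\psi(y_j)\big)+c\int\underline w .\tag{7}$$

*If $\underline w\equiv1$ and $\overline w\equiv\tau$, then (7) is equivalent to (4) with $2c(b-a)$ added on the right. In that case, for rational data and a linear objective, the conclusion of Theorem 3 holds for this dominance relation.*

Since $c$ is affine in $x$, the system $\mathcal S(c)$ remains linear. Up to closure of the utility class, the constant case is the generalized ASSD of Tsetlin et al. (2015), with $\varepsilon_1=1/(\kappa+1)$ and $\varepsilon_2=1/(\tau+1)$. Nonconstant bounds allow the class to be centered on a nonquadratic utility, such as an exponential one.

## 5. Application

We solve the instance in Examples 2 and 3 of Luo et al. (2025). It has four equally likely scenarios, $\tau=6$, and expected return as the objective. In percentage points above the risk-free return of 6%, the data are $[a,b]=[-26,44]$, $y=(-4,-4,4,4)$ and

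$$x=\lambda_1(-26,-26,44,44)+\lambda_2(-16,24,-16,24).$$

The objective is $\mu_X=9\lambda_1+4\lambda_2$.

Put $v=-(x_1+x_2)/2$ and $z=(x_1,x_2,v,v)$. Whenever $x_1\le x_2\le v$,

$$L_z(s)=\max\Big\{0,\ \frac{s-x_1}4,\ \frac{2s-x_1-x_2}4,\ s\Big\}\le\max\{F^{(2)}(s),G^{(2)}(s)\}.$$

In that region, (4) evaluated at this $z$ is therefore necessary for ASSD. It simplifies to

$$213\lambda_1^2-44\lambda_1\lambda_2+68\lambda_2^2\le4\mu_X+\tfrac{48}{11}.\tag{8}$$

For a given $\mu_X$, the left side has minimum $4\mu_X^2/3$, attained only at $(\lambda_1,\lambda_2)=(\mu_X/15,\mu_X/10)$. The unique maximizer of $\mu_X$ subject to (8) is thus given by

$$\mu^*=\frac32+\frac{9\sqrt{33}}{22},\qquad\lambda^*=\Big(\frac{\mu^*}{15},\frac{\mu^*}{10},1-\frac{\mu^*}6\Big)\approx(0.25667,\,0.38500,\,0.35833).$$

At $\lambda^*$ we have $x=\frac{\mu^*}3(-10,2,4,16)$ and $z=\frac{\mu^*}3(-10,2,4,4)$. Since $\mu^*>3$, the constraints (5) hold with $\xi=x$, so $\lambda^*$ is feasible. The inequalities $x_1<x_2<v$ hold near $\lambda^*$, so it is a strict local optimum. By convexity it is the unique global optimum. Its expected return is about 9.85005%. Luo et al. (2025) report the approximation $(0.2581,0.3816,0.3604)$ after four iterations.

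Their sufficient condition replaces $F^{(2)}$ by its linear interpolant on a grid when computing the violation area. The grid contains the benchmark values. If it is rational, the irrational kink $x_1$ lies strictly inside a grid interval on which $G^{(2)}=0$, so the violation area is strictly overestimated. But (1) holds with equality at $\lambda^*$. Their condition therefore rejects the optimal portfolio on every rational grid.

## 6. Discussion

Our results concern exactness and worst-case complexity, and we have not compared running times on market data. The networks of Ajtai et al. (1983) have very large constants. An implementation would use those of Batcher (1968), at the cost of one more logarithmic factor.

Theorem 2 settles the order of the size only in the equally likely case. We do not know whether bound (b) of Proposition 1 is close to optimal. Bound (c) is an existence statement, which shows that the size need not depend on the precision of the probabilities.

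The argument relies on LPMs being piecewise linear. It does not cover almost dominance of degree three or higher.

## 7. Conclusion

With finitely many scenarios, ASSD has an exact formulation of polynomial size with one convex quadratic constraint. For equally likely historical observations with distinct benchmark returns, its size has the best possible order. A single QCP therefore replaces grid refinement, cutting planes and the optimality test. For rational data and a linear objective, the problem is solvable exactly in polynomial time.

## Appendix A: Proofs

Under (2), the inputs $u,v$ lie in $[u',v']$ and have the same sum as the outputs. By convexity,

$$(s-u')^++(s-v')^+\ge(s-u)^++(s-v)^+\qquad\text{for all }s.\tag{9}$$

We call a solution *exact* if every comparator outputs the minimum and the maximum of its inputs. Equality then holds in (9).

**Lemma 1.** *Algorithm 1 produces a linear system of size $O(TK\log(TK)\log(2N))$. Its cell weights $\omega_i$ sum over block $j$ to the initial capacity $C_j$. Its cell values $\xi_i$ have the following properties for $x\in[a,b]^T$.*

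*(i) Every solution satisfies $\sum_i\omega_i(s-\xi_i)^+\ge\sum_tP_t(s-x_t)^+$ for all $s$, with equality for the exact solution.*

*(ii) Let $\theta_0=a$ and $\theta_K=b$. Suppose that, for the initial capacities,*

$$\sum_{t:\,x_t<\theta_j}P_t\le C_1+\dots+C_j\le\sum_{t:\,x_t\le\theta_j}P_t,\qquad 0<j<K.\tag{10}$$

*Then the exact solution has $\theta_{j-1}\le\xi_i\le\theta_j$ for every cell $i$ of block $j$.*

*Proof of Lemma 1.* In Step 3 we have $D_K=n_h2^h+\rho_h$, because both sides equal the weight not yet assigned. The outputs assigned to block $j$ correspond to nonoverlapping intervals $[(l-1)2^h,l2^h]$ inside $[D_{j-1},D_j]$. Hence no output is assigned twice, and the capacities stay nonnegative.

Output $l$ remains unassigned only if

$$(l-1)2^h<D_j<l2^h+\rho_h\qquad\text{for some }0<j<K.\tag{11}$$

Since $\rho_h<T2^h$, each $j$ accounts for at most $T+1$ values of $l$. Thus $n_h\le2(K-1)(T+1)+T$ in every stage, which gives the size bound. At $h=0$ we have $\rho_0=0$, and no integer $D_j$ satisfies (11). All weight is then assigned, and every capacity ends at zero.

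For (i), sum the quantity $\text{weight}\times(s-\text{value})^+$ over the cells, the listed items and the reserve. Splitting an item or moving it between these groups leaves the sum unchanged. Comparators act on items of equal weight, so by (9) they cannot decrease it. Exact comparators preserve it.

For (ii), consider the exact solution. Lay all unassigned weight, including the reserve, along $[0,D_K)$ in nondecreasing order of value. Each item occupies a half-open interval whose length is its weight. Let $g$ be the resulting nondecreasing step function, which depends only on the total unassigned weight at each value. We claim that, throughout the algorithm,

$$\theta_{j-1}\le g\le\theta_j\quad\text{on }[D_{j-1},D_j),\qquad j=1,\dots,K.\tag{12}$$

Initially this follows from (10). Steps 1 and 2 do not change $g$.

In Step 3, break ties so that the outputs appear in their output order. Output $l$ is then preceded by exactly $l-1$ outputs and by reserve weight at most $\rho_h$. Its interval therefore lies in $[(l-1)2^h,l2^h+\rho_h)$. If it is assigned to block $j$, this interval lies in $[D_{j-1},D_j)$, and by (12) its value is in $[\theta_{j-1},\theta_j]$.

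Now delete the intervals of the assigned outputs and close the gaps. The resulting function is nondecreasing, so it is the new $g$. The $j$th segment has shrunk by exactly the amount subtracted from $C_j$ in Step 4. Hence (12) persists. □

*Proof of Proposition 1.* In each case we restrict all variables to $[a,b]$. We also add variables $\theta_1,\dots,\theta_{K-1}$, set $\theta_0=a$ and $\theta_K=b$, and impose $\theta_{j-1}\le\xi_i\le\theta_j$ for $i\in I_j$. Blocks are nonempty because $q_j>0$, so (Q1) follows. To verify (Q3), we use the exact solution and choose quantiles $\theta_j$ with

$$\mathbb P(X<\theta_j)\le Q_j\le\mathbb P(X\le\theta_j),\qquad 0<j<K.\tag{13}$$

(a) Pass $x$ through one sorting network. Whenever $[(l-1)/T,l/T]\cap[Q_{j-1},Q_j]$ has positive length, create a cell in block $j$ with that length as its weight and output $l$ as its value. There are at most $T+K-1$ cells. Inequality (9) gives (Q2). In the exact solution, the cells have the distribution of $X$. The value of a cell in block $j$ is a quantile of $X$ at a level in $(Q_{j-1},Q_j)$, so it lies in $[\theta_{j-1},\theta_j]$. This gives (Q3).

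(b) Apply Lemma 1 with $P=Np$ and $C=Nq$, and put $r_i=\omega_i/N$. Condition (13) is then (10), so (Q2) and (Q3) follow. This construction and that of (a) take polynomial time for rational probabilities.

(c) We reduce to small integer weights that preserve the relevant comparisons, in the spirit of Frank and Tardos (1987). Let $d=T+K$. For $S\subseteq\{1,\dots,T\}$ and $0<j<K$, define

$$\ell_{S,j}(P,C)=\sum_{t\in S}P_t-(C_1+\dots+C_j).$$

Consider the cone of vectors $(P,C)\in\mathbb R^d_+$ with $\sum_tP_t=\sum_jC_j$ that satisfy each inequality $\ell_{S,j}\ge0$ or $\ell_{S,j}\le0$ that $(p,q)$ satisfies. This cone is pointed and polyhedral, and its constraints have coefficients in $\{0,\pm1\}$. By Cramer's rule, each extreme ray has an integer generator with entries at most $d!$. By Carathéodory's theorem,

$$(p,q)=\sum_k\alpha_k(P^k,C^k),\qquad\alpha_k>0,$$

for at most $d$ such generators.

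Apply Lemma 1 to each generator, with common variables $x$ and $\theta$. Multiply the cell weights of the $k$th system by $\alpha_k$, and merge corresponding blocks. Block $j$ then has weight $q_j$. Summing Lemma 1(i) gives (Q2), with equality for the exact solution.

By the definition of the cone, (13) implies (10) for every generator, so (Q3) holds. Each of the at most $d$ systems has $\log(2N)=O(d\log d)$. The total size is therefore $O(d^4\log^2d)$. □

*Proof of Proposition 2.* **Every solution has $L_z\ge H$.** Fix $s$, and let $k$ be the number of indices $j$ with $y_j\le s$. By (3a),

$$G^{(2)}(s)=\sum_{j\le k}q_j(s-y_j)\le\sum_{j\le k}\sum_{i\in I_j}r_i(s-z_i)\le L_z(s).$$

Next let $S=\{i:\xi_i<s\}$. If $S$ is empty, (Q2) gives $F^{(2)}(s)=0\le L_z(s)+c$. Otherwise, let $I_{k'}$ be the last block that meets $S$. By (Q1), $S$ contains all earlier blocks. Constraint (3b) for $k'$, together with (3c), then gives $\sum_{i\in S}r_i(z_i-\xi_i)\le c$. By (Q2),

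$$F^{(2)}(s)\le\sum_{i\in S}r_i(s-\xi_i)\le\sum_{i\in S}r_i(s-z_i)+c\le L_z(s)+c .$$

**Some solution has $L_z=H$.** Take $\xi$ as in (Q3). By (Q1), we can number the cells $1,\dots,m$, block by block, so that $\xi_1\le\dots\le\xi_m$. Put $R_0=0$ and $R_l=r_1+\dots+r_l$. Both $F$ and $G$ take their values in $\{R_0,\dots,R_m\}$.

The function $H$ is convex and piecewise linear. It vanishes on $(-\infty,a]$ and has slope one on $[b,\infty)$. At each $s$, its right derivative $H'(s)$ equals $F(s)$ or $G(s)$. Define

$$z_i=\min\{s:H'(s)\ge R_i\}\in[a,b],\qquad e_i=(z_i-\xi_i)^+ .$$

Then $z$ is nondecreasing, and (3c) holds. Since $H'$ takes only the values $R_l$, we have $H'(s)=\sum_{i:\,z_i\le s}r_i$. Integrating gives $L_z=H$.

For any nondecreasing $v\in\mathbb R^m$ and $1\le l\le m$,

$$\sum_{i\le l}r_iv_i=\max_s\{R_ls-L_v(s)\}.\tag{14}$$

Indeed, $L_v(s)\ge\sum_{i\le l}r_i(s-v_i)$, with equality at $s=v_l$. This is the conjugacy relation of Ogryczak and Ruszczyński (2002). Apply (14) to $z$ and to the vector that equals $y_j$ on $I_j$. Since $L_z\ge G^{(2)}$, we obtain (3a). In the same way, $L_z\ge L_\xi-c$ gives

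$$\sum_{i\le l}r_i(z_i-\xi_i)\le c,\qquad l=0,\dots,m,\tag{15}$$

where the case $l=0$ is just $c\ge0$.

It remains to deduce (3b). Let $i$ and $i+1$ belong to the same block $I_k$, and suppose that $z_i<z_{i+1}$. Then $H'(z_i)=R_i$. This number lies strictly between $Q_{k-1}$ and $Q_k$, so it is not a value of $G$. Hence $F(z_i)=R_i$, which implies $\xi_i\le z_i$.

Consequently, within a block, $z_i<\xi_i$ forces $z_{i+1}=z_i<\xi_i\le\xi_{i+1}$. The cells with $z_i<\xi_i$ therefore form a final segment of the block. The left side of (3b) is thus one of the sums in (15). □

*Proof of Theorem 1.* For $v\in[a,b]$ we have $\int(s-v)^+ds=(b-v)^2/2$. Hence (4) is equivalent to

$$(\tau-1)\int L_z+\int F^{(2)}\le\tau\int G^{(2)} .$$

By Proposition 2, the minimum of $\int L_z$ over the solutions of $\mathcal S(0)$ is attained and equals $\int\max\{F^{(2)},G^{(2)}\}$. Since $\tau>1$, some solution satisfies (4) exactly when (1) holds.

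For the size, introduce variables for the running sums over blocks in (3a) and (3b). Then (3), (4) and the mean constraint add only $O(|I|+T)$ to the size of the quantile system. □

*Proof of Theorem 2.* We count connected components, following Ben-Or (1983). Milnor (1964, Theorem 2) showed that a subset of $\mathbb R^m$ defined by polynomial equations of degree at most two has at most $2\cdot3^{m-1}$ components.

Add to the given system the equation

$$\sum_t(b-x_t)^2=\sum_t(b-y_t)^2,\tag{16}$$

which says that $\int F^{(2)}=\int G^{(2)}$. Under (16), inequality (1) becomes $\int\max\{F^{(2)},G^{(2)}\}\le\int G^{(2)}$. This forces $F^{(2)}\le G^{(2)}$ on $[a,b]$, and the equality of the integrals then gives $F^{(2)}=G^{(2)}$ there. Thus $X$ and $Y$ have the same distribution. Conversely, every permutation of $y$ dominates $Y$ and satisfies (16).

The enlarged system therefore projects onto exactly $T!$ points. Replace each inequality $g\ge0$ by an equation $g=\sigma^2$ with a new variable $\sigma$. The resulting algebraic set in $\mathbb R^{k+k'}$ has the same projection, so it has at least $T!$ components. Hence $T!\le3^{k+k'}$.

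For portfolios, let asset $t$ return $b$ in scenario $t$ and $a$ otherwise. Let the benchmark be a portfolio with distinct weights. Then $x_t=a+(b-a)\lambda_t$, so (16) is quadratic in $\lambda$. Among dominating portfolios it selects exactly the $T!$ permutations of the benchmark weights, and the same count applies. □

*Proof of Theorem 3.* Using Proposition 1(b), write (6) as

$$\max\{f(\zeta):\zeta\in\Pi,\ \Phi(\zeta)\le0\}.$$

Here $\Pi=\{\zeta:A\zeta\le d\}$ is a bounded rational polyhedron and $\Phi$ is a rational convex quadratic function, both of polynomial encoding length.

We use three standard facts.

- A rational convex quadratic function can be minimized exactly over a rational polytope in polynomial time (Kozlov et al. 1980).
- A finite optimal value of a rational linear program has polynomially bounded encoding length (Schrijver 1986, Chapter 10).
- Continued fractions find a fraction of least denominator in a closed rational interval in polynomial time (see Schrijver 1986, Chapter 6).

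For $v\in f(\Pi)$, define the convex function

$$\gamma(v)=\min\{\Phi(\zeta):\zeta\in\Pi,\ f(\zeta)=v\}.$$

We seek the largest $v$ with $\gamma(v)\le0$.

For each set $J$ of rows of $A$, let $W_J$ be the polyhedron of triples $(\zeta,\eta,\nu)$ such that

$$\zeta\in\Pi,\quad A_J\zeta=d_J,\quad\eta\ge0,\quad\nabla\Phi(\zeta)+A_J^\top\eta+\nu\nabla f=0 .$$

These are the optimality conditions for $\gamma$. They are sufficient by convexity, so $\Phi(\zeta)=\gamma(f(\zeta))$ on $W_J$. They are necessary because the constraints are linear, so every minimizer extends to a point of $W_J$ when $J$ is its set of active rows.

The values of $f$ on a nonempty $W_J$ form a compact interval $V_J$, whose endpoints are optimal values of linear programs. We can therefore compute a polynomially bounded integer $B$ such that every endpoint of every $V_J$ has denominator at most $2^B$.

Now consider Algorithm 2. A stop in Step 1 or 2 is correct by the definitions of $\Phi$ and $\gamma$. Step 3 takes polynomially many bisections. Distinct fractions with denominators at most $2^B$ differ by at least $2^{-2B}$. After Step 4, the open interval $(v_0,v_1)$ therefore contains no endpoint of any $V_J$.

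For the set $J$ chosen in Step 5, $V_J$ contains the midpoint of $[v_0,v_1]$. It therefore contains the whole interval, so $\zeta^0$ and $\zeta^1$ exist. Since $W_J$ is convex,

$$\Phi\big((1-\alpha)\zeta^0+\alpha\zeta^1\big)=\gamma\big((1-\alpha)v_0+\alpha v_1\big),\qquad0\le\alpha\le1 .$$

The left side is a rational polynomial in $\alpha$ of degree at most two. It is nonpositive at $0$ and positive at $1$. Its largest root in $[0,1]$ thus gives the largest $v\in[v_0,v_1]$ with $\gamma(v)\le0$. By convexity, $\gamma$ is positive to the right of $v_1$. The returned point is therefore optimal, and its $\lambda$-coordinates have the stated form. □

*Proof of Theorem 4.* For $u\in U$, put $w=-u''$. Taylor's formula at $b$ gives

$$u(v)=u(b)+u'(b)(v-b)-\int w(s)(s-v)^+ds,$$

and hence

$$\mathbb Eu(X)-\mathbb Eu(Y)=u'(b)(\mu_X-\mu_Y)-\int w\,\big(F^{(2)}-G^{(2)}\big).\tag{17}$$

The function $u(v)=v$ belongs to $U$, so $\mu_X\ge\mu_Y$ is necessary. Assume it from now on. Utilities with $\beta=0$ then impose nothing further, and the others can be scaled to have $\beta=1$.

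Since $u'(a)=u'(b)+\int w$, the conditions on $u'$ amount to $u'(b)\ge(\kappa-1)^{-1}\int w$, read as $u'(b)\ge0$ if $\kappa=\infty$. Expression (17) is smallest when equality holds. Dominance is therefore equivalent to

$$\int w\,\big(F^{(2)}-G^{(2)}-c\big)\le0\qquad\text{for all measurable }w\text{ with }\underline w\le w\le\overline w .$$

For constant bounds, an integral characterization is due to Tsetlin et al. (2015). The integral is largest when $w=\overline w$ where the second factor is positive and $w=\underline w$ elsewhere. With $H$ as in Proposition 2, the condition becomes

$$\int(\overline w-\underline w)\big(H-G^{(2)}\big)+\int\underline w\,\big(F^{(2)}-G^{(2)}-c\big)\le0 .$$

By Proposition 2, this holds exactly when it holds with $L_z$ in place of $H$ for some solution of $\mathcal S(c)$. That inequality is (7).

For the constant bounds $1$ and $\tau$, we have $\psi(v)=(b-v)^2/2$ and $\phi=(\tau-1)\psi$ on $[a,b]$. The feasible set is then again a polytope intersected with one convex quadratic inequality, and the proof of Theorem 3 applies. □

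## Appendix B: Algorithm

**Algorithm 2. Exact solution of Problem (6) for a linear objective**

The notation is that of the proof of Theorem 3.

1. Minimize $\Phi$ over $\Pi$. If $\Pi$ is empty or the minimum is positive, report infeasibility. Otherwise, let $v_0$ be the value of $f$ at a minimizer.
2. Let $v_1=\max_\Pi f$. If $\gamma(v_1)\le0$, return a point attaining $\gamma(v_1)$.
3. Bisect $[v_0,v_1]$, keeping $\gamma(v_0)\le0<\gamma(v_1)$, until $v_1-v_0<2^{-2B}$.
4. Find a fraction of least denominator in $[v_0,v_1]$. If it is an interior point, use it as one more division point, keeping the same sign conditions.
5. Find a point attaining $\gamma((v_0+v_1)/2)$, and let $J$ be its set of active rows. By linear programming, find points of $W_J$ whose first components $\zeta^0,\zeta^1$ satisfy $f(\zeta^0)=v_0$ and $f(\zeta^1)=v_1$.
6. Return $(1-\alpha)\zeta^0+\alpha\zeta^1$, where $\alpha$ is the largest number in $[0,1]$ for which $\Phi$ vanishes at this point.
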